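# Two Observations per Threshold: The Consistency Boundary and Exact Minimax Risk of Truncated Linear Regression with Many Independent Predictors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In the two-way truncated linear regression (TWT-LR) model, every predictor has its own slopes and unknown thresholds. Existing theory keeps the number $p$ of predictors fixed. We let $n/p\to\alpha$. We assume independent predictors with a known density, Gaussian errors, and a known structure of $q$ slopes and $k$ jumps per predictor, with jumps at most of the order of the noise. Put $D=q+2k$. If $\alpha>D$, the thresholds can be estimated, on average, at their fixed-dimension rate. If $\alpha<D$, no estimator of them is consistent. For the full TWT-LR model, with five parameters per predictor, the boundary is $n=7p$. When the jump-to-noise ratio lies between $n^{-1/2}(\log n)^K$ and $(\log n)^{-K}$, for an absolute constant $K$, and $\alpha>D$, the minimax excess prediction risk tends to $D/(\alpha-D)$ times the error variance. A polynomial-time algorithm attains this risk for every $\alpha>D$ from a start of sufficiently good constant accuracy, and from an arbitrary start when $\alpha$ exceeds a constant.

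**KEYWORDS:** Degrees of freedom; Message passing; Minimax risk; Phase transition; Thresholds

## 1. Introduction

The sample size that a linear regression needs is found by counting its coefficients. With $d$ Gaussian regressors, least squares needs about $d$ observations, and its excess prediction risk is $d/(n-d-1)$ times the error variance. The TWT-LR model of Teng and Zhang (2022) gives each predictor up to three slopes and two unknown thresholds. Their theorems on consistency, the threshold rate and asymptotic normality are stated for $p<n$, with $p$ held fixed, and they leave efficient computation for larger $p$ open. This article asks how many predictors the model can carry and what each threshold costs.

Fixed-dimension theory gives conflicting hints. A threshold is estimated at rate $n$ and does not affect the limit law of the slopes (Chan 1993; see Hansen 2000 for shrinking jumps), which suggests that it is free. A parameter count charges it one unit. Criteria of Bayesian type charge it two (Zhang and Siegmund 2007), and those of Akaike type charge it three (Ninomiya 2005). Moreover, Bayes estimators improve on least squares in such problems (Ibragimov and Khasminskii 1981; Yu 2012; Grønneberg, Hermansen, and Hjort 2026).

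Work on high-dimensional threshold regression mostly combines many slopes with few thresholds. Lee, Seo, and Shin (2016) treat sparse slopes and one threshold. Arpino et al. (2025) obtain exact asymptotics for approximate message passing (AMP) with $n\asymp p$, Gaussian regressors and a fixed number of change-points. Petersen, Witten, and Simon (2016) allow jumps in every predictor, but do not determine a sample size boundary.

The closest results in form come from compressed sensing. For Gaussian matrices and discrete–continuous signals, Wu and Verdú (2012) locate the boundary for stable recovery at the information dimension. Donoho, Johnstone, and Montanari (2013) relate the boundary of AMP to the minimax risk of its denoiser, and Reeves and Pfister (2019) find the exact Bayes error. These results do not cover truncated regression. Here all the truncated regressors of a predictor are functions of one random variable, and the difference of two neighboring ones is almost always zero. In addition, the variance of the regression function diverges, so an iterative method needs a growing number of steps.

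This article makes three contributions, under the assumptions of Section 3.2. (a) We locate the boundary for consistent estimation at $n=(q+2k)p$. (b) For small jumps, we find the minimax risk with its constant. It is the linear regression formula with each threshold counted twice. (c) We attain this risk in polynomial time, with a starting value of constant accuracy needed only in a bounded range of $n/p$.

Several tools are borrowed. The counting argument for least squares resembles that of Jalali and Maleki (2016), and summing information over observations follows Reeves, Xu, and Zadik (2021). The algorithm is related to the orthogonalized AMP of Montanari and Wu (2024). Its analysis uses Gaussian conditioning (Bolthausen 2014; Bayati and Montanari 2011), Lindeberg's method (Korada and Montanari 2011), and the device of adding noise to adaptively chosen statistics (Dwork et al. 2015).

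Section 2 specifies the model, Section 3 gives the statistical results, and Section 4 gives the algorithm. Section 5 concludes. All proofs are in Appendix A.

## 2. Model Specification

Fix $k\ge1$, $q\in\{k,k+1\}$ and signs $\varsigma_1,\dots,\varsigma_k$. Let $\mu$ be a probability density on $[-1,1]$. For $\theta=(\beta,c)\in\mathbb R^q\times\mathbb R^k$, let $f_\theta$ be the function

$$x\mapsto\sum_{l=1}^k\beta_l\,x\,I\{\varsigma_l(x-c_l)>0\}+\beta_{k+1}x \tag{2.1}$$

minus its mean under $\mu$. The last term is present only if $q=k+1$. We observe the predictors $X_{ij}$ and

$$Y_i=a\sum_{j=1}^pf_{\theta_j}(X_{ij})+\epsilon_i,\qquad i=1,\dots,n. \tag{2.2}$$

The intercept is zero and the error variance is one, so $a$ measures the jump-to-noise ratio. Put

$$D=q+2k.$$

The one-way models (2.5) and (2.6) of Teng and Zhang (2022) have $D=3$. Their model (2.8) has $D=6$, and their full model (2.9) has $D=7$. Larger $k$ gives multi-way truncation.

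Let $H$ be the space of centered functions in $L^2(\mu)$, with norm $\|\cdot\|$. Bold letters denote elements of $H^p$, with $\|\mathbf h\|^2=\sum_j\|h_j\|^2$, and $|\cdot|$ is the Euclidean norm. Write $f_j=f_{\theta_j}$ and $(A\mathbf h)_i=\sum_jh_j(X_{ij})$, so that $Y=aA\mathbf f+\epsilon$. Put

$$L=\log n,\qquad \eta_*=1/(a\sqrt n).$$

The letter $C$ denotes constants that depend on neither $n$, $a$ nor the true parameters. The regression function jumps at every threshold on the set

$$\mathcal O=\{\theta:\ -1<c_1<\dots<c_k<1,\ \ \beta_lc_l\ne0\text{ for }l\le k\}.$$

**Lemma 1.** *If $\mu$ is continuous and positive, then on every compact subset of $\mathcal O$,*

$$\|f_\theta-f_{\theta'}\|^2\asymp|\beta-\beta'|^2+|c-c'|.$$

A ball of radius $r$ in this metric therefore has parameter volume of order $r^D$.

## 3. Estimation and Asymptotic Theory

### 3.1. Estimation

Let $\Theta\subset\mathcal O$ be the compact parameter set of one predictor. Let $\mathcal G$ be a maximal $\eta_*$-separated subset of $\Theta$ in the metric of Lemma 1. The *grid least squares estimator* minimizes the residual sum of squares over $\mathcal G^p$.

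The optimal constant requires averaging over thresholds. Let $\Theta^+\subset\mathcal O$ be a finite union of closed boxes with $\Theta$ in its interior, and put

$$\Theta_n=\Theta^+\cap(n^{-1}\mathbb Z^q\times n^{-2}\mathbb Z^k).$$

Suppose that a single function $f=f_\theta$ is observed as $f+\eta g$, where $g$ is Gaussian white noise on $H$. For $\theta'\in\Theta_n$, put

$$\Delta_{\theta'}=(f_{\theta'}-f)/\eta,\qquad \ell(\theta')=g(\Delta_{\theta'})-\|\Delta_{\theta'}\|^2/2. \tag{3.1}$$

Let $\mathsf M$ be the average over $\Theta_n$ with weights proportional to $e^{\ell}$. The posterior mean under the uniform prior is $m^\circ=f+\eta\,\mathsf M[\Delta]$. For $\eta\ge n^{-1/2}/2$, define

$$r_n(\eta)=\sup_{\theta\in\Theta}E\|m^\circ-f\|^2/\eta^2.$$

**Lemma 2.** *If $\mu$ is continuous and positive, then $\alpha_0=\limsup_n\sup_\eta r_n(\eta)$ is finite, and $r_n(\eta)\to D$ whenever $n\to\infty$ and $\eta\to0$.*

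### 3.2. Asymptotic Theory

**Assumption 1.** (a) The $X_{ij}$ are iid with a known density $\mu$ that is continuous and positive on $[-1,1]$. The $\epsilon_i$ are iid $N(0,1)$ and independent of the predictors. (b) Each $\theta_j$ lies in a fixed compact set $\Theta\subset\mathcal O$ with nonempty interior. (c) The amplitude $a=a_n\in(0,1]$ is known, and $n/p\to\alpha\in(0,\infty)$.

Part (b) treats the number of thresholds as known, so no penalty is needed. Part (c) covers both fixed and shrinking jumps. Suprema below are over $\Theta^p$, and infima are over all estimators.

**Theorem 1 (Consistency boundary).** *Suppose Assumption 1 holds.*

*(a) If $\alpha>D$ and $a\ge n^{-1/2}$, the grid least squares estimator satisfies*

$$\sup E\,\frac1p\sum_{j=1}^p\big(|\hat\beta_j-\beta_j|^2+|\hat c_j-c_j|\big)\le\frac{C}{na^2}.$$

*(b) If $\alpha<D$, then*

$$\liminf_n\ \inf\ \sup E\,\frac1p\sum_{j=1}^p|\hat c_j-c_j|>0.$$

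With fixed jumps, the average threshold error thus falls from order one to order $1/n$ as $\alpha$ crosses $D$. Part (b) holds however small $\Theta$ is.

**Remark 1.** The proof uses independence of the predictors only through (A.1) below. Theorem 1 therefore also holds when the predictors form independent groups of bounded size, with marginals $\mu$ and joint densities bounded away from zero.

Let $F$ be the regression function and $X_0$ a new vector of predictors. The minimax excess risk is

$$\mathcal R_n=\inf\sup E\{\hat F(X_0)-F(X_0)\}^2.$$

For an additive estimator, the risk equals $a^2E\|\hat{\mathbf f}-\mathbf f\|^2$. Consider the range

$$n^{-1/2}L^{K}\le a\le L^{-K},\qquad K=140. \tag{3.2}$$

We have not tried to reduce $K$. The range contains $a=n^{-\nu}$ for every $0<\nu<1/2$.

**Theorem 2 (Exact minimax risk).** *Under Assumption 1 and (3.2), if $\alpha>D$, then*

$$\mathcal R_n\to\frac{D}{\alpha-D}.$$

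*The lower bound needs only $a\to0$ and $a\sqrt n\to\infty$.*

**Remark 2.** The formula has a simple reading. Each component is estimated against noise of variance $1+\mathcal R_n$, because the errors in the other components add to $\epsilon_i$. Lemma 2 then suggests $\mathcal R_n=(Dp/n)(1+\mathcal R_n)$. For the full TWT-LR model at $n=10p$, the limit is $7/3$. Counting only slopes would give $3/7$, and counting all parameters once would give $1$.

## 4. Computational Procedure

Grid least squares takes exponential time. The following algorithm repeatedly converts the regression into $p$ univariate problems of the form (3.1).

Set aside $T=\lceil L^2\rceil$ batches of $\lceil\sqrt n\rceil$ observations. They contain $o(n)$ observations in total, and we keep the symbols $n,Y,A$ for the rest. Put $\gamma=L^{-1}$, $b=L^{-4}$ and $s=L^{-18}$. Let $[x]_S$ denote clipping of each coordinate to $[-S,S]$. For $S\ge1$, an *$S$-noise* is a variable with density proportional to $e^{-\rho_S}$, where

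$$\rho_S(x)=S(S^2+x^2)^{1/2}-S^2.$$

**Algorithm 1.** Start from $\mathbf m_1$, whose components belong to $\{f_\theta:\theta\in\Theta_n\}$. For $t=1,\dots,T$, do the following.

1. *Calibrate.* On batch $t$, compute the residuals $R_r=Y-a\sum_jm_{rj}(X_j)$ for $r\le t$. Let $\hat\tau_t$ be the root mean square of $R_t$. Let $\hat G$ be $\gamma^2I$ plus the matrix of batch means of $R_rR_l/(\hat\tau_r\hat\tau_l)$. Both are rounded up to multiples of $1/n$. With the Cholesky factorization $\hat G=\hat\Gamma\hat\Gamma'$, put
$$\kappa=\hat\Gamma^{-1}(\hat\tau_1^{-1},\dots,\hat\tau_t^{-1})',\qquad \omega=\kappa/|\kappa|,\qquad \lambda=(\hat\Gamma')^{-1}\omega,$$
$$\eta_t=\eta_*/|\kappa|,\qquad \bar{\mathbf m}=|\kappa|^{-1}\sum_{r\le t}\lambda_r\mathbf m_r/\hat\tau_r.$$

2. *Decorrelate.* Draw $\xi_t\sim N(0,I_n)$ and a vector $\nu_t$ of independent $1$-noises. Compute
$$z_t=\sum_{r\le t}(\hat\Gamma^{-1})_{tr}\{(Y-aA\mathbf m_r)/\hat\tau_r+\gamma\xi_r\}+s\nu_t.$$
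Let $Q_t$ be the projection orthogonal to $u_1,\dots,u_{t-1}$, and let $u_t$ be the unit vector along $Q_t[Q_tz_t]_L$. Set $u_t=0$ if it is undefined or $\|u_t\|_\infty>2L/\sqrt n$. Put $\bar u=\sum_{r\le t}\omega_ru_r$.

3. *Localize.* For each $j$, let $\tilde\theta_j\in\Theta_n$ minimize $\|f_\theta-m_{tj}\|$. Starting from $[-1,1]$, bisect every interval whose length exceeds $b^2(d+\eta_*^2)$, where $d$ is its distance from the thresholds of $\tilde\theta_j$. On each final cell, take an $L^2(\mu)$-orthonormal basis of the linear functions. Let $P_j$ be the projection onto the span of all these functions. For a basis function $\phi$ on a cell of length $\delta$, put $S_\phi=L^6\sqrt\delta/\eta_*$, draw an $S_\phi$-noise $\nu_\phi$, and compute
$$w_\phi=\sum_i\bar u_i\Big\{\phi(X_{ij})-\int\phi\mu\Big\}+s\nu_\phi,\qquad y_j=P_j\bar m_j+\eta_t\sum_\phi[w_\phi]_{S_\phi}\,\phi.$$

4. *Average.* Let $m_{t+1,j}$ be the average of $f_\theta$ over $\Theta_n$, with weights proportional to $\exp\{-\|y_j-P_jf_\theta\|^2/(2\eta_t^2)\}$.

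Return $\hat{\mathbf f}=\mathbf m_{T+1}$. Estimate $\theta_j$ by the point of $\Theta_n$ whose function is closest to $\hat f_j$.

For fixed $k$, the algorithm uses polynomially many real operations, random draws and integrals of $1,x,x^2$ against $\mu$.

**Theorem 3 (Polynomial-time attainment).** *Suppose Assumption 1 and (3.2) hold, and $\mathbf m_1$ is nonrandom. The excess risk of Algorithm 1 is at most $D/(\alpha-D)+o(1)$, uniformly over the parameters, in either of the following cases.*

*(a) $\alpha>\alpha_0$, and the start is arbitrary.*

*(b) $\alpha>D$ and $p^{-1}\|\mathbf m_1-\mathbf f\|^2\le\delta_0^2$, where $\delta_0>0$ depends on $\alpha$ and the model but not on $n$.*

In particular, on a sufficiently small fixed $\Theta$, the minimax risk is attainable in polynomial time for any given $\alpha>D$.

**Corollary 1 (Fixed jumps).** *In either case of Theorem 3, replace (3.2) by $L^{-K}\le a\le1$. A polynomial-time estimator then satisfies the bound of Theorem 1(a) with right side $CL^{2K}/n$.*

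Indeed, with $h=L^{-K}/a$ and independent standard normal $\epsilon_i'$, the responses $hY_i+(1-h^2)^{1/2}\epsilon_i'$ follow (2.2) with amplitude $L^{-K}$. Theorem 3 and Lemma 1 apply to them.

## 5. Conclusion

Under Assumption 1, a threshold uses two observations where a slope uses one. This count gives the boundary for consistency and, for small jumps, the exact minimax risk.

Several questions remain open. We do not know whether a starting value is needed for polynomial-time estimation when $D<\alpha\le\alpha_0$. We have not found the risk constant for fixed jumps or correlated predictors, and we have not treated the selection of thresholds. The tuning of Algorithm 1 serves the proof, and we make no claim about its behavior in small samples.

## Appendix A. Proofs

Throughout, $n$ is large.

### A.1. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The upper bound is immediate. The jumps of $f_\theta$ determine $c$ and $\beta_1,\dots,\beta_k$, and its slope then determines $\beta_{k+1}$. By compactness, it suffices to prove the lower bound for close pairs.

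Away from the thresholds, $f_\theta-f_{\theta'}$ is linear on $k+1$ intervals whose lengths are bounded below. Its slopes there are an injective linear function of $\beta-\beta'$. Hence $|\beta-\beta'|\le C\|f_\theta-f_{\theta'}\|$. Since the jumps are bounded away from zero, $\|f_{\beta,c}-f_{\beta,c'}\|^2\asymp|c-c'|$. The triangle inequality finishes the proof. ∎

*Proof of Lemma 2.* If $\eta$ is bounded below, then $\|\Delta\|\le C$. So let $\eta$ be small, and use the coordinates

$$\zeta=(\zeta^\beta,\zeta^c)=\big((\beta'-\beta)/\eta,\ (c'-c)/\eta^2\big).$$

The mesh of $\Theta_n$ in these coordinates tends to zero. Partition the space into unit cubes, and let $\mathcal C_0$ be the cube at the origin. Take another cube $\mathcal C$ and a grid point $\zeta_0\in\mathcal C$, and put $x=\|\Delta_{\zeta_0}\|$. By Jensen's inequality, the posterior mass of $\mathcal C$ is at most

$$\min\big\{1,\ Ce^{\ell(\zeta_0)}\,\operatorname{avg}_{\mathcal C}e^{\ell-\ell(\zeta_0)}\,\operatorname{avg}_{\mathcal C_0}e^{-\ell}\big\}.$$

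We have $Ee^{\ell(\zeta_0)/2}=e^{-x^2/8}$. By Lemma 1, the two averages have means at most $e^{C(1+x)}$ and $C$. Using $\min(1,y)\le y^{1/4}$ and Hölder's inequality, the expected mass is at most $Ce^{-x^2/16+Cx}$. Since $x^2\asymp|\zeta_0^\beta|^2+|\zeta_0^c|$, the risk is uniformly bounded. The contribution of $|\zeta|>R$ also vanishes uniformly as $R\to\infty$.

Now let $\eta\to0$, along a sequence on which $\theta$ converges. Locally uniformly, $\langle\Delta_\zeta,\Delta_{\tilde\zeta}\rangle$ converges to

$$\mathcal K(\zeta,\tilde\zeta)=(\zeta^\beta)'V\tilde\zeta^\beta+\sum_{l\le k}\beta_l^2c_l^2\mu(c_l)\min(|\zeta^c_l|,|\tilde\zeta_l^c|)\,I(\zeta^c_l\tilde\zeta^c_l>0),$$

where $V$ is the covariance matrix of the $q$ regressors in (2.1). By Kolmogorov's criterion, $g(\Delta_\zeta)$ converges weakly on compact sets to a continuous Gaussian process $W$ with covariance $\mathcal K$. The rescaled grid measure converges to Lebesgue measure. Together with the tail bound, this shows that the normalized risk tends to $r(1)$. Here $r(h)$ is the mean of $\mathcal K(\zeta,\tilde\zeta)$ for two conditionally independent draws from the random density proportional to

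$$Z_h(\zeta)=\exp\{\sqrt h\,W(\zeta)-h\mathcal K(\zeta,\zeta)/2\}.$$

The cube estimates also apply to $Z_h$, and show that $\Psi(h)=E\log\int Z_h$ is finite. Gaussian integration by parts on bounded cubes, followed by the tail bound, gives

$$\Psi(2)-\Psi(1)=-\frac12\int_1^2r(h)\,dh.$$

The map $\zeta\mapsto(\sqrt h\,\zeta^\beta,h\zeta^c)$ multiplies $\mathcal K$ by $h$ and has Jacobian $h^{D/2}$. Hence $\Psi(h)=\Psi(1)-(D/2)\log h$ and $r(h)=r(1)/h$. It follows that $r(1)=D$. ∎

### A.2. Proof of Theorem 1

Let $\mathbf h$ have uniformly bounded components. Put $U=a\sum_jh_j(X_{1j})$ and $v=a^2\|\mathbf h\|^2$. The Berry–Esseen and Rosenthal inequalities give, for $w\ge1$ and each fixed $r\ge2$,

$$Ee^{-U^2/(4w)}\le C(1+v/w)^{-1/2},\qquad E|U|^r\le C_r(1+v)^{r/2}. \tag{A.1}$$

For a candidate $\mathbf f'$, write $v(\mathbf f')=a^2\|\mathbf f'-\mathbf f\|^2$.

**Lemma 3.** *Let $w\ge1$ and $D'<\alpha$. Let $\mathcal N$ be a nonrandom set of candidates from $\Theta^p$ such that, for every $x\ge1$, at most $(Cx)^{D'p/2}$ of them have $v\le xw$. Fix $\mathbf f^\circ\in\mathcal N$ with $v(\mathbf f^\circ)\le Cw$. With probability $1-O(n^{-3})$, every member of $\mathcal N$ that fits at least as well as $\mathbf f^\circ$ has $v\le C'w$.*

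*Proof.* By (A.1) and a sixth-moment bound, $|Y-aA\mathbf f^\circ|^2+|\epsilon|^2\le Cnw$ with probability $1-O(n^{-3})$. Any candidate that fits as well then has $|aA(\mathbf f'-\mathbf f)|^2\le Cnw$. For a fixed candidate with $2^{l-1}w<v\le2^lw$, this event has probability at most $C^n2^{-ln/2}$, by (A.1) and Markov's inequality. The union bound over $l\ge l_0$ is $\sum_{l\ge l_0}C^n2^{-l(n-D'p)/2}$. This is at most $e^{-n}$ for a large constant $l_0$. ∎

*Part (a).* By Lemma 1, the number of candidates in $\mathcal G^p$ with $v\le x$ is at most

$$e^n\prod_j\sum_{\theta\in\mathcal G}\exp\{-\|f_\theta-f_j\|^2/(x\eta_*^2)\}\le e^n(Cx^{D/2})^p.$$

The nearest candidate has $v\le p/n$. Apply Lemma 3 with $w=1$ and $D'=D$, and then Lemma 1.

For the lower bounds, fix an interior point $\theta_0$ of $\Theta$. For $R\ge1$, let $\Pi_R$ make the $\theta_j$ iid and uniform on

$$\theta_0+[-R\eta_*,R\eta_*]^q\times[-R^2\eta_*^2,R^2\eta_*^2]^k.$$

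We use only values of $R$ for which this box lies in $\Theta$. Let $I_m$ be the mutual information between the parameters and $m$ responses, given the predictors.

**Lemma 4.** *$I_{Dp}\ge Dp\log R-Cp$, with $C$ independent of $R$.*

*Proof.* Let $m=Dp$. Let $\mathbf f'$ be an independent draw from $\Pi_R$, with expectation $E'$, and let $U=aA(\mathbf f'-\mathbf f)\in\mathbb R^m$. Then

$$I_m=-E\log E'e^{\epsilon'U-|U|^2/2}.$$

The bound $\epsilon'U\le|\epsilon|^2+|U|^2/4$, Jensen's inequality and (A.1) give

$$I_m\ge-Cm-\log E(1+v)^{-m/2}.$$

As in part (a), with integrals in place of sums, $P(v\le x)\le(Cx/R^2)^{m/2}$. Also $v\le CR^2\le Cn$. Splitting the range of $1+v$ dyadically gives $E(1+v)^{-m/2}\le C^mR^{-m}$. ∎

*Part (b).* Smaller amplitudes can be simulated by adding noise, so take $a=1$. More observations can only help, so assume $q<\alpha<D$.

Take $R$ to be a small multiple of $\sqrt n$. Let $E_m$ be the Bayes excess risk from $m$ observations. It is nonincreasing in $m$, and $E_0\le Cn$. The Gaussian law maximizes entropy for a given variance, so $I_{m+1}-I_m\le\frac12\log(1+E_m)$. By Lemma 4,

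$$\frac{Dp}2\log n-Cp\le\frac n2\log(Cn)+\frac{Dp-n}2\log(1+E_n).$$

Hence $E_n\ge n/C$.

Suppose that some $\hat c$ has uniformly vanishing average error along a subsequence. Fix a small $\delta$, and let $\mathcal G_\delta$ be a maximal $\delta$-separated subset of $\Theta$. The nearest candidate $\mathbf f^\circ$ has all threshold errors at most $C_1\delta^2$.

Minimize the residual sum of squares over those members of $\mathcal G_\delta^p$ with $\sum_j|c_j'-\hat c_j|\le2C_1p\delta^2$. With probability tending to one, this set contains $\mathbf f^\circ$ and is contained in the nonrandom set

$$\mathcal N=\Big\{\theta'\in\mathcal G_\delta^p:\ \sum_j|c'_j-c_j|\le3C_1p\delta^2\Big\}.$$

The number of members of $\mathcal N$ with $v\le xn\delta^2$ is at most

$$e^{Cn}\prod_j\sum_{\theta'\in\mathcal G_\delta}\exp\Big\{-\frac{|\beta'-\beta_j|^2}{x\delta^2}-\frac{|c'-c_j|}{\delta^2}\Big\}\le e^{Cn}(Cx^{q/2})^p.$$

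Lemma 3, with $w=n\delta^2$ and $D'=q$, gives excess risk at most $Cn\delta^2+o(n)$, where $C$ does not depend on $\delta$. This contradicts $E_n\ge n/C$ for small $\delta$. ∎

### A.3. The Lower Bound in Theorem 2

Use $n+1$ observations and the prior $\Pi_R$, with $R$ fixed. Let $I(R,h)$ be the information when the signal is multiplied by $\sqrt h$. We first show that

$$I(R,h)=I(R\sqrt h,1)+o(n). \tag{A.2}$$

Parametrize the prior box by $\zeta\in[-1,1]^{q+k}$ and subtract the known function $f_{\theta_0}$. The $i$th signal becomes $\sum_jV_{ij}(\zeta_j)$, where the $V_{ij}$ are independent centered processes bounded by $Ca$. In both models of (A.2), their covariance is $n^{-1}\{hR^2\mathcal K+o(1)\}$, uniformly in the arguments. We exchange the processes one at a time.

In any intermediate model, delete $V_{ij}$. Let $\mathsf P$ denote averaging over a posterior draw $\zeta'$ in the resulting model, and let $\varrho$ be the $i$th residual of that draw. A posterior draw has the same joint law with the data as the truth, so $\varrho$ is standard normal under $E\mathsf P$. Restoring $V_{ij}$ adds $-E\varphi(1)$ to the information, where

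$$\varphi(t)=\log\mathsf P\big[e^{-t\varrho d-t^2d^2/2}\big],\qquad d=V_{ij}(\zeta_j)-V_{ij}(\zeta_j').$$

The process $V_{ij}$ is independent of the deleted model. Thus $E\varphi'(0)=0$. The mean of

$$\varphi''(0)=\mathsf P[(\varrho^2-1)d^2]-\mathsf P[\varrho d]^2$$

depends on $V_{ij}$ only through its covariance, so the exchange alters it by $o(1/n)$. For $t\in[0,1]$,

$$|\varphi'''(t)|\le C\,\mathsf P\big[|d|^3(1+|\varrho|)^3e^{|\varrho|}\big]\,\mathsf P\big[e^{|\varrho|}\big],$$

which has mean $O(a/n)=o(1/n)$. Summing over the $(n+1)p$ exchanges proves (A.2).

Let $\mathcal E(R)$ be the Bayes mean squared error for one of the $n+1$ in-sample signal values, at $h=1$. By Guo, Shamai, and Verdú (2005), $I(R,h)$ is concave in $h$, and its derivative at $h=1$ is $(n+1)\mathcal E(R)/2$. Put $R_l=(1+\varepsilon)^{l/2}$. Concavity, (A.2), Lemma 4 and $I(1,1)\le Cn$ give, for fixed $J$,

$$\frac{(n+1)\varepsilon}2\sum_{l<J}\mathcal E(R_l)\ge I(R_J,1)-I(1,1)-o(n)\ge\frac{DpJ}2\log(1+\varepsilon)-Cn.$$

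Predict the last signal value from the first $n$ observations, with Bayes error $E_n\le\mathcal R_n$. The best linear combination of this prediction and $Y_{n+1}$ has error $E_n/(1+E_n)$. Hence $\mathcal E(R_l)\le\mathcal R_n/(1+\mathcal R_n)$. Letting $n\to\infty$, then $J\to\infty$, then $\varepsilon\to0$ gives

$$\liminf_n\frac{\mathcal R_n}{1+\mathcal R_n}\ge\frac D\alpha.\qquad∎$$

### A.4. Two Lemmas for Algorithm 1

The function $\rho=\rho_S$ is convex and satisfies

$$|\rho'|\le S,\quad \rho'^2\le2\rho,\quad \rho''\le1,\quad |\rho'''|\le3,\quad \rho(x)\asymp\min(x^2,S|x|).$$

Convexity also gives

$$\int e^{-h\rho}\le h^{-1}\int e^{-\rho},\qquad 0<h\le1. \tag{A.3}$$

**Lemma 5.** *Let $V_\iota=(V_{l\iota})_{l\le m}$ be independent centered vectors, each supported on a fixed set of at most $N$ coordinates. Suppose $S_l\ge1$, $|V_{l\iota}|\le B/S_l$ and $\sum_\iota\operatorname{var}V_{l\iota}\le\Sigma$. Let $V_\iota^G$ be independent centered Gaussian vectors with the same covariances. There is an absolute $C$ such that, if $CNB\le1$ and $CN^2B\Sigma\le\varepsilon\le1/2$, then for all $x\in\mathbb R^m$,*

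$$E\exp\Big\{-\sum_l\rho_{S_l}\Big(x_l-\sum_\iota V_{l\iota}\Big)\Big\}\le e^{2m\varepsilon}E\exp\Big\{-(1-\varepsilon)\sum_l\rho_{S_l}\Big(x_l-\sum_\iota V^G_{l\iota}\Big)\Big\}.$$

*Proof.* Consider one vector $V$, with coordinate variances $\sigma_l^2$, and condition on the others. For $h_l\in[1/2,1]$ and real $R_l$, put

$$\Phi_h(V)=\exp\Big\{-\sum_lh_l\rho_{S_l}(R_l-V_l)\Big\}.$$

Let $d_l=1+|\rho'_{S_l}(R_l)|\le2S_l$, $W=\sum_ld_l|V_l|$ and $W_1=\sum_lS_l|V_l|$. The second-order Taylor remainder of $\Phi_h(V)/\Phi_h(0)$ is at most $CW^3(1+W)^3e^{W_1}$.

For $V$ we have $W_1\le NB$, and for $V^G$ the variable $W_1$ has sub-Gaussian norm $O(NB)$. In both cases the remainder has mean at most $CN^2B\sum_ld_l^2\sigma_l^2$. The Taylor polynomials have equal means. Moreover $E\Phi_h(V^G)\ge\Phi_h(0)/2$ and $d_l^2\le2+4\rho_{S_l}(R_l)$. Therefore, with $\varepsilon_l=CN^2B\sigma_l^2$,

$$E\Phi_h(V)\le E\Phi_h(V^G)\exp\sum_l\varepsilon_l\{1+\rho_{S_l}(R_l)\}.$$

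Under the law of $V^G$ tilted by $\Phi_h$, the mean of $W_1$ is at most one. The mean of $\rho_{S_l}(R_l-V_l^G)$ under that law is thus at least $\rho_{S_l}(R_l)-1$. By Jensen's inequality,

$$E\Phi_h(V)\le e^{2\sum_l\varepsilon_l}\,E\Phi_{(h_l-\varepsilon_l)_l}(V^G).$$

Replace the vectors in turn, starting from $h_l=1$. Each $h_l$ decreases by at most $\varepsilon$ in total. ∎

Next consider Steps 3 and 4 for one predictor, and drop the index $j$. Every cell has length at least $b^2\eta_*^2/2$. The cell containing $x$ has length of order $b^2\{d(x)+\eta_*^2\}$, where $d(x)$ is the distance to the thresholds of $\tilde\theta$. Integrating the reciprocal length shows that there are at most $CL^9$ cells.

Given a white noise $g$, let $\Lambda$ be the maximum of $|g(h)|/\|h\|$ over the following nonzero functions $h$: the differences $f_\theta-f$, the functions $(I-P)(f_\theta-f)$, and the centered basis functions. Here $\theta$ ranges over $\Theta_n$, and all partitions that can occur are included. This family has polynomial size. So $\Lambda'=\Lambda I(\Lambda>L)$ satisfies

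$$Ee^{\Lambda'^2/4}\le1+1/n. \tag{A.4}$$

**Lemma 6.** *Suppose $\eta\ge\eta_*/2$ and $y=P(f+\eta g)+\eta d$, with $d$ in the range of $P$. Let $m$ be the current estimate, $m^+$ the output of Step 4, and $m^\circ$ the posterior mean of Section 3.1. Put $\pi=\|d\|+b(1+\|m-f\|/\eta)+\Lambda'$. Then*

$$\|m^+-m^\circ\|\le CL^3\pi\eta,\qquad \|m^\circ-f\|\le C(L+\Lambda')\eta.$$

*Proof.* Each $f_\theta$ is linear on every cell that contains none of its thresholds. By Lemma 1,

$$\|(I-P)f_\theta\|\le Cb(\|f_\theta-f_{\tilde\theta}\|+\eta_*).$$

Also $\|f_{\tilde\theta}-f\|\le2\|m-f\|+C/n$. Hence $\Delta^\perp=(I-P)\Delta$ satisfies $\|\Delta^\perp\|\le C(b\|\Delta\|+\pi)$.

Up to a constant, the log weights in Step 4 are $\ell+\ell_1$, where

$$\ell_1=\langle d,\Delta\rangle-g(\Delta^\perp)+\|\Delta^\perp\|^2/2.$$

For $u\in[0,1]$, we have $\ell+u\ell_1\le C(L+\pi)^2-\|\Delta\|^2/4$ everywhere. At the grid point nearest to the truth, $\ell+u\ell_1\ge-C(L+\pi)$. Since $\log|\Theta_n|\le CL$, the corresponding average $\mathsf M_u$ satisfies

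$$\mathsf M_u[\|\Delta\|^3]\le C(L+\pi)^3.$$

For $u=0$ the same argument applies with $\Lambda'$ in place of $\pi$. This proves the second claim, and also the first when $\pi>1$.

If $\pi\le1$, then $\Lambda\le L$ and $|\ell_1|\le C\pi(L+\|\Delta\|)^2$. The derivative of $\mathsf M_u[\Delta]$ in $u$ is the covariance of $\Delta$ and $\ell_1$. By Hölder's inequality, its norm is at most $CL^3\pi$. ∎

### A.5. Proof of Theorem 3

Put $\tau_t^2=1+a^2\|\mathbf m_t-\mathbf f\|^2$. We will show that, with probability $1-O(n^{-3})$,

$$\tau_{t+1}^2\le1+\{r_n(\eta_t)/\alpha+o(1)\}\tau_t^2\quad\text{for all }t\le T, \tag{A.5}$$

where the $o(1)$ term is nonrandom and uniform.

*Step 1: Calibration.* All centered functions that can occur lie in a fixed finite-dimensional space $H_n\subset H$. Let $\mathcal H=H_n^p\oplus\mathbb R^{T+1}$, and let $o_0,\dots,o_T$ be the standard basis of the second summand. Extend $A$ to $\mathcal H$ by $Ao_0=\epsilon$ and $Ao_t=\xi_t$. Put

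$$e_t=\{a(\mathbf f-\mathbf m_t)+o_0\}/\hat\tau_t+\gamma o_t.$$

Let $G=\Gamma\Gamma'\succeq\gamma^2I$ be the Gram matrix of $e_1,\dots,e_t$, and let $\psi_1,\dots,\psi_t$ be their Gram–Schmidt vectors. Then $z_t=A\hat\psi_t+s\nu_t$, where $\hat\psi_t=\sum_r(\hat\Gamma^{-1}\Gamma)_{tr}\psi_r$.

Let $\mathcal A$ be the event that, at every step, $|\hat\tau_t/\tau_t-1|$ and all entries of $\hat G-G$ are at most $n^{-1/5}$ in absolute value. Batch $t$ is independent of $\mathbf m_1,\dots,\mathbf m_t$. By (A.1), the variables $R_r/\tau_r$ have bounded moments of every order. Markov's inequality with a high moment gives $P(\mathcal A^c)=O(n^{-3})$.

On $\mathcal A$, the matrix $\Gamma^{-1}\hat\Gamma$ is the Cholesky factor of a matrix within $L^2Tn^{-1/5}$ of the identity. Thus

$$\|\hat\Gamma^{-1}\Gamma-I\|\le n^{-1/6},\qquad \|\hat\Gamma^{-1}\|\le2L. \tag{A.6}$$

Since $\langle e_r,o_0\rangle=1/\hat\tau_r$, the number $|\kappa|$ is $1+o(1)$ times the length of the projection of $o_0$ onto the span of $e_1,\dots,e_t$. That length lies between $1/(\hat\tau_t\|e_t\|)$ and $1$. Hence

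$$\eta_*/2\le\eta_t\le\{1+o(1)\}\tau_t\eta_*. \tag{A.7}$$

*Step 2: Passage to a Gaussian design.* Condition on the batches. The algorithm sees the other observations only through its *transcript*, the list of all $z_{ti}$ and $w_\phi$. Pad this list with pure noises to a fixed length $m\le CnL^{11}$. Both $\mathcal A$ and the failure of (A.5) are events of the transcript.

Fix a transcript in $\mathcal A$, and condition also on $\epsilon$ and the $\xi_t$. All the estimates, weights and partitions are then fixed. The density of the transcript is a constant times the left side of Lemma 5, with $\iota=(i,j)$. The coordinates of $V_\iota$ are the contributions of $X_{ij}$ to the entries of the transcript, divided by $s$.

We may take $N\le CL^{11}$ and $\Sigma\le2/s^2$. By (A.6), a contribution to $z_{ti}$ is at most $CaL^2$. A contribution to $w_\phi$ is at most $CL^2/\sqrt{n\delta}=CaL^8/S_\phi$. So we may take $B=CaL^{26}$ and $\varepsilon=CaL^{84}$.

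In the *Gaussian model*, replace $A$ by a standard Gaussian matrix from $\mathcal H$ to $\mathbb R^n$, and give the noises densities proportional to $e^{-(1-\varepsilon)\rho_S}$. By Lemma 5 and (A.3), every set of transcripts in $\mathcal A$ satisfies

$$P(\cdot)\le\exp(CnaL^{95})\,P_G(\cdot). \tag{A.8}$$

We next show that (A.5) fails on $\mathcal A$ with $P_G$-probability at most $\exp(-nL^{-37})$. Since $a\le L^{-140}$, it will follow that

$$P\{\mathcal A\text{ holds and (A.5) fails}\}\le\exp(-nL^{-38}). \tag{A.9}$$

*Step 3: Fresh Gaussian noise.* Work in the Gaussian model, and reveal $A\psi_1,A'u_1,A\psi_2,A'u_2,\dots$ in this order. Each vector to be multiplied is determined by earlier information. The part of $A$ orthogonal on both sides to the vectors already used therefore remains conditionally standard Gaussian.

After adding independent Gaussians on the missing subspaces, we obtain independent standard Gaussian vectors $x_t\in\mathbb R^n$ and $g_t\in\mathcal H$ with

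$$Q_tA\psi_t=Q_tx_t,\qquad A'u_t=\sum_{r\le t}\psi_r\langle A\psi_r,u_t\rangle+g_t-\sum_{r\le t}\psi_r\langle\psi_r,g_t\rangle.$$

The second identity holds whenever $u_t\ne0$. Gaussian concentration shows that, outside probability $CTe^{-ns^2/C}$, each of

$$\big||x_t|-\sqrt n\big|,\qquad |x_t-Q_tx_t|,\qquad |x_t-[x_t]_L|,\qquad \Big\|\sum_{r\le t}\psi_r\langle\psi_r,g_t\rangle\Big\|$$

is at most $s\sqrt n$ for all $t$. By (A.3), every noise has $Ee^{\rho_S(\nu)/4}\le2$ given the past. So, outside probability $CTe^{-n}$, at every step

$$\|\nu_t\|_1\le Cn,\qquad \sum_{j,\phi}\rho_{S_\phi}(\nu_\phi)\le CpL^9.$$

Put $s_1=\sqrt{Ls}$. We claim that on these events and $\mathcal A$,

$$u_t\ne0,\qquad |\sqrt n\,u_t-x_t|\le Cs_1\sqrt n. \tag{A.10}$$

For $r\le t$ we have $Q_tA\psi_r=Q_tx_r$. So (A.6) gives $|Q_tA\hat\psi_t-x_t|\le2s\sqrt n$. The sup-norm bound on the earlier $u_r$ gives $|\nu_t-Q_t\nu_t|\le CL^2\sqrt n$. Hence $Q_tz_t$ is within $CsL^2\sqrt n$ of $x_t+s\nu_t$.

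Clipping is a contraction, and $|[x+s\nu]_L-[x]_L|^2\le2Ls\|\nu\|_1$. Thus $[Q_tz_t]_L$ is within $Cs_1\sqrt n$ of $x_t$. Applying $Q_t$ again changes it by at most $Cs_1\sqrt n$ in norm, and by at most $Cs_1L^2=o(1)$ in each coordinate. The sup-norm check in the algorithm is therefore passed, and (A.10) follows. The constant does not depend on $t$.

For $r\le t$, we have $\langle A\psi_r,u_t\rangle=\langle x_r,u_t\rangle$. By (A.10), this equals $\sqrt n\,I(r=t)+O(s_1\sqrt n)$. Consequently

$$\|A'u_t-\sqrt n\,\psi_t-g_t\|\le Cs_1\sqrt{Tn}. \tag{A.11}$$

*Step 4: The univariate problems.* Let $\mathbf g$ be the $H_n^p$-component of $\sum_r\omega_rg_r$. Because of the rounding, the pair $(\omega,\eta_t)$ takes at most $\exp(CL^5)$ values on $\mathcal A$. For each fixed value, the $p$ components of $\mathbf g$ are independent white noises.

Let $\Lambda_j'$ and $m_j^\circ$ be computed from these components. Apply (A.4), and apply Hoeffding's inequality to the variables $\|m_j^\circ-f_j\|^2I(\Lambda_j'=0)/\eta_t^2$, which are at most $CL^2$ by Lemma 6. Taking a union bound over all values and steps, we obtain, outside probability $e^{-sp/5}$,

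$$\sum_j\Lambda_j'^2\le sp,\qquad \|\mathbf m^\circ-\mathbf f\|^2\le\{r_n(\eta_t)+C/L\}\,p\eta_t^2. \tag{A.12}$$

By (A.6), $\sum_r\omega_r\psi_r$ is within $n^{-1/6}$ of $\sum_r\lambda_re_r$. Since $\sum_r\lambda_r/\hat\tau_r=|\kappa|$, the $H_n^p$-component of the latter vector is $a|\kappa|(\mathbf f-\bar{\mathbf m})$. By (A.11), the $H_n^p$-component of $A'\bar u$ is therefore

$$(\mathbf f-\bar{\mathbf m})/\eta_t+\mathbf g+\mathbf d^0,\qquad \|\mathbf d^0\|\le Cs_1T\sqrt n.$$

We now account for the noise and clipping in $w_\phi$. We have

$$(f_j-\bar m_j)/\eta_t=\eta_*^{-1}\sum_r\lambda_r(f_j-m_{rj})/\hat\tau_r.$$

The inner product of this function with $\phi$ is at most $CL^2\sqrt\delta/\eta_*\le S_\phi/2$ in absolute value. Also $S_\phi/2\ge L$. It follows that $[w_\phi]_{S_\phi}$ differs from the inner product of $\phi$ with the $j$th component of $(\mathbf f-\bar{\mathbf m})/\eta_t+\mathbf g$ by at most

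$$\min(s|\nu_\phi|,2S_\phi)+|\langle\phi,d_j^0\rangle|+\Lambda_j'.$$

The square of the first term is at most $Cs\rho_{S_\phi}(\nu_\phi)$. Summing squares shows that the $y_j$ have the form required in Lemma 6, with

$$\sum_j\|d_j\|^2\le C(spL^9+s_1^2T^2n)\le CpL^{-9}.$$

Lemma 6, the triangle inequality and (A.12) now give

$$\|\mathbf m_{t+1}-\mathbf f\|\le\{r_n(\eta_t)^{1/2}+o(1)\}\sqrt p\,\eta_t+CL^{-1}\|\mathbf m_t-\mathbf f\|.$$

Multiplying by $a$ and using (A.7) yields (A.5). The excluded events have total probability at most $\exp(-nL^{-37})$, which proves (A.9).

*Step 5: The recursion.* In case (a), the coefficient of $\tau_t^2$ in (A.5) is at most a constant less than one.

In case (b), use Lemma 2 to choose $\eta_0$ such that $r_n(\eta)\le(D+\alpha)/2$ for $\eta\le\eta_0$. Take $\delta_0=\eta_0/3$, and note that $\tau_1\eta_*\le\eta_*+\delta_0$ and $\eta_*\to0$. By induction, (A.5) and (A.7) give $\tau_t\le\max(\tau_1,C)$ and $\eta_t\le\eta_0$ for all $t$. So the same contraction holds.

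Since $\tau_1^2\le Cn$, we have $\tau_t\le C$ for $t\ge T/2$. From then on $\eta_t\le C\eta_*\to0$, and $r_n(\eta_t)\le D+o(1)$. The remaining steps give

$$\tau_{T+1}^2\le(1-D/\alpha)^{-1}+o(1).$$

On the exceptional event, of probability $O(n^{-3})$, the loss is at most $Cn$. Subtracting one from $\tau_{T+1}^2$ proves the theorem. ∎

### A.6. The Upper Bound in Theorem 2

Compute the grid least squares estimator $\hat\theta$ without the batches. Let $\Xi_j$ have independent standard Laplace coordinates, and let $\delta_1>0$ be a small constant. Start Algorithm 1 at the points of $\Theta_n$ nearest to $\hat\theta_j+\delta_1\Xi_j$.

By Lemmas 1 and 3, $\sum_j\|\hat\theta_j-\theta_j\|_1\le Cp\eta_*$ with probability $1-O(n^{-3})$. On this event, the conditional law of the start is at most

$$\exp(Cp\eta_*/\delta_1)\le\exp(CnL^{-K})$$

times the law of the start obtained from $\theta_j+\delta_1\Xi_j$.

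The latter start is independent of the data. For small $\delta_1$, Hoeffding's inequality shows that it satisfies the condition of Theorem 3(b) outside probability $e^{-n/C}$. This bound and (A.9) both remain $O(n^{-3})$ after multiplication by $\exp(CnL^{-K})$. The bound on $P(\mathcal A^c)$ holds for the actual start, which does not use the batches. Step 5 then gives $\limsup_n\mathcal R_n\le D/(\alpha-D)$. ∎
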